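# The Register Complexity of Coherent Quantum Kernel Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A Representer PQC, introduced by Bossens, Bharti and Thompson for quantum reinforcement learning, is a circuit whose expected action is exactly a kernel expansion. Their general construction uses $N$ feature-state registers for $N$ representers and attenuates the policy weights by a factor $N$. We determine how far this can be improved by circuits that see the state only through copies of its feature state, counting registers but not gates. With $N$ registers, a constant action range suffices for every policy whose observables have norm at most one. With one register, a range of $1/\ln 2$ times the largest coordinate RKHS norm suffices, and this constant is optimal.

The main result is a nearly matching lower bound on the number of registers. For amplitude encoding and any constant action range, we construct a bounded policy with at most $N$ representers and exponentially many action dimensions such that every Representer PQC within $1/32$ of it needs $\Omega(N/\log^2N)$ registers. Yet $O(\log N)$ registers reach that accuracy if the mean need not be a kernel expansion. At a sufficiently large constant range, we also show that the worst-case register count is $\Theta(\sqrt A)$ for $A$ action dimensions and $\tilde\Theta(R^2)$ for RKHS norm $R$. It is $\Theta(R\sqrt{\log(1/\delta)})$ if a small bias $\delta\ge e^{-R^2/\ln^2R}$ is allowed.

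## 1 Introduction

Reinforcement learning in a quantum-accessible environment requires a policy that can run inside a quantum circuit. Bossens et al. (2024) propose policies whose mean action is a representer formula
$$\mu(s)=\sum_{i=1}^N\beta_i\,\kappa(s,c_i),\qquad \beta_i\in\mathbb R^A, \tag{1}$$
for a quantum kernel $\kappa$. A parametrised quantum circuit (PQC) whose expected action has exactly this form satisfies their *Representer PQC condition* (their Definition 4.1).

For general kernels they give the General Inner Product (GIP) circuit. It prepares the feature state of $s$ in $N$ registers, compares each with one centre, and uses a uniformly chosen comparison to select the action. Each resulting weight is $1/N$ times an expected action (their Lemma 4.2). To realise (1), the actions must therefore range up to $N\max_i\|\beta_i\|_\infty$, even when $\mu$ is bounded by one.

This paper asks whether the attenuation can be removed, and how many registers that takes. We show that $N$ registers suffice and that nearly $N$ are necessary in the worst case. The cost comes from the Representer PQC condition itself: without it, our hard policy can be approximated with exponentially fewer registers.

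### 1.1 Coherent policies as joint measurements

A scalar representer formula is the expectation of one observable, and Gil-Fuster et al. (2026) study the optimal cost of evaluating it. A vector-valued formula involves $A$ observables that need not commute. The circuit must return a bounded, unbiased value for all of them in one run.

With one register this is a joint measurability problem. For observables of norm one, Bluhm and Nechita (2018, 2022) show that the worst-case range is $\sqrt A$ in terms of their number, and of order $\sqrt D$ in terms of the dimension $D$. A dimension-free bound in terms of the Frobenius norm follows by duality from Matthews et al. (2009) and Lancien and Winter (2013). We find its sharp constant. Joint measurability with several copies was introduced by Carmeli et al. (2016).

The closest quantitative results for many copies concern estimation. For pure states and observables with norm one and Frobenius norm $R$, Grier et al. (2024) show that classical shadows of constant accuracy need $\tilde\Theta(R)$ copies; see Svetlichnyy (2026) for more recent lower bounds. Sinha (2024) estimates $A$ bounded observables to constant accuracy from $O(\sqrt A\log A)$ copies. These algorithms do not give outputs that are both exactly unbiased and of constant range. The lower bounds do not transfer either, because an action can be unbiased without ever being close to its mean. We show that exactness raises the cost from about $R$ to about $R^2$.

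### 1.2 Overview of the contributions

- Section 4 gives three constructions, valid for every fidelity kernel. Theorem 4.1 uses one register and has the optimal constant $1/\ln2$. Theorem 4.2 removes the attenuation with $N$ registers. Theorem 4.3 settles the dependence on $A$ up to constants.
- Section 5 proves the $\Omega(N/\log^2N)$ lower bound and the exponential separation. The key step, Lemma 5.1, shows that certain random tensor products of indefinite matrices behave almost like states under every fixed measurement, however entangled.
- Section 6 determines the dependence on the RKHS norm and on the permitted bias.

**Table 1.** Registers for policies whose observables have norm at most one, at a fixed action range $\alpha\ge9$. Lower bounds are worst cases for amplitude encoding, with the parameters not named in the row unrestricted. Implied constants and $\delta_0$ depend on $\alpha$.

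| Parameter | Mean | Sufficient | Necessary |
|---|---|---|---|
| $N$ representers | exact | $N$ | $\Omega(N/\log^2N)$ |
| $A$ action dimensions | exact | $\lceil\sqrt A\rceil$ | $\Omega(\sqrt A)$ |
| RKHS norm $R$ | exact | $\lceil R^2\rceil$ | $\Omega(R^2/\log R)$ |
| RKHS norm $R$ | bias $\delta\in[e^{-R^2/\ln^2R},\delta_0]$ | $O(R\sqrt{\log(1/\delta)})$ | $\Omega(R\sqrt{\log(1/\delta)})$ |

## 2 Preliminaries

### 2.1 Quantum kernel policies

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A feature map sends each state $s$ to a unit vector $\phi(s)\in\mathbb C^D$ and defines the fidelity kernel $\kappa(s,s')=|\phi(s)^*\phi(s')|^2$. The coordinates of (1) are
$$\mu_j(s)=\phi(s)^*H_j\phi(s),\qquad H_j=\sum_{i=1}^N\beta_i[j]\,\phi(c_i)\phi(c_i)^*.$$
Since $\|H_j\|_F^2=\sum_{i,l}\beta_i[j]\beta_l[j]\kappa(c_i,c_l)$, the norm of $\mu_j$ in the reproducing kernel Hilbert space (RKHS) is $\|H_j\|_F$. Define
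$$\|\mu\|_{\rm op}=\max_j\|H_j\|,\qquad \|\mu\|_{\mathcal H}=\max_j\|H_j\|_F .$$
Each $H_j$ has rank at most $N$, so $\|\mu\|_{\mathcal H}\le\sqrt N\|\mu\|_{\rm op}$.

All lower bounds use *amplitude encoding*, in which the states are the unit vectors of $\mathbb C^D$ and $\phi$ is the identity. In that case $\|\mu\|_{\rm op}=\sup_s\|\mu(s)\|_\infty$, and every finite list of Hermitian matrices defines a representer formula by spectral decomposition.

### 2.2 Circuits with feature registers

**Definition 2.1.** A **$q$-register circuit with range $\alpha$** prepares $\phi(s)^{\otimes q}$, applies an arbitrary measurement that does not depend on $s$, and outputs an action $a\in[-\alpha,\alpha]^A$. Let $m(s)$ be its expected action.

- The circuit is a **Representer PQC** if $m$ is a representer formula, with any centres and real weights.
- It has **bias $\delta$** for $\mu$ if $\|m(s)-\mu(s)\|_\infty\le\delta$ for all $s$.
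- It **realises** $\mu$ if $m=\mu$.

The GIP circuit is an $N$-register circuit. Every circuit in Definition 2.1 can be run coherently by dilating its measurement to a unitary with work registers.

Unbiased random rounding moves actions to $\{\pm\alpha\}^A$, or to any grid whose convex hull contains that set, without changing $m$. We therefore assume $a\in\{\pm\alpha\}^A$ in lower bounds.

### 2.3 The symmetric subspace

The input lies in the symmetric subspace $\mathrm{Sym}^q$ of $(\mathbb C^D)^{\otimes q}$. A circuit is thus described by positive operators $M_a$ on $\mathrm{Sym}^q$ with $\sum_aM_a=I$. Put $B_j=\sum_aa_jM_a$.

For a matrix $H$, let $\bar H=\frac1q\sum_iH^{(i)}$, where $H^{(i)}$ acts on register $i$. By polarisation, an operator on $\mathrm{Sym}^q$ is determined by its expectations in the vectors $\psi^{\otimes q}$. For amplitude encoding it follows that
$$m_j(\psi)=\psi^*H\psi\ \text{ for all unit }\psi\quad\Longleftrightarrow\quad B_j=\bar H\ \text{ on }\mathrm{Sym}^q. \tag{2}$$
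We write $\mathrm{tr}$ for the normalised trace on $\mathrm{Sym}^q$. It equals the average expectation in $u^{\otimes q}$ over Haar-random unit vectors $u$.

## 3 Background

### 3.1 The Gaussian measurement

Let $g$ be a standard complex Gaussian vector, so that $\mathbb E\,gg^*=I$. For Hermitian $H$, put $Z_H=g^*Hg-\mathrm{Tr}H$.

For a unit vector $\psi$, the function $p_\psi(g)=|g^*\psi|^{2q}/q!$ is a probability density with respect to the Gaussian law. Under this density, $gg^*$ has mean $I+q\psi\psi^*$. By polarisation, on $\mathrm{Sym}^q$,
$$\tfrac1{q!}\,\mathbb E\,(gg^*)^{\otimes q}=I,\qquad \tfrac1{q!}\,\mathbb E\,Z_H\,(gg^*)^{\otimes q}=q\bar H. \tag{3}$$
The first identity defines the *Gaussian measurement*, whose outcome on $\psi^{\otimes q}$ has density $p_\psi$. It is a form of the covariant measurement of Hayashi (1998). The unbiased but unbounded estimator $Z_H/q$ corresponds to that of Grier et al. (2024).

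The variable $g^*Hg$ is a sum of independent standard exponentials weighted by the eigenvalues of $H$. Using $-\ln(1-x)-x\le x^2/(2(1-|x|))$, we get
$$\ln\mathbb E\,e^{\pm\theta Z_H}\le\frac{\theta^2\|H\|_F^2}{2(1-\theta\|H\|)}\qquad(0\le\theta\|H\|<1). \tag{4}$$

### 3.2 Gaussian polynomials

Hypercontractivity states that $\|P\|_{L^r}\le(r-1)^{k/2}\|P\|_{L^2}$ for $r\ge2$ and every real polynomial $P$ of degree at most $k$ in Gaussian variables (Janson, 1997, Chapter 5). Interpolating $L^2$ between $L^1$ and $L^{2+\epsilon}$ gives $\|P\|_{L^2}\le(1+\epsilon)^{k(2+\epsilon)/(2\epsilon)}\|P\|_{L^1}$. Letting $\epsilon\to0$ yields the standard bound
$$\|P\|_{L^2}\le e^k\|P\|_{L^1}. \tag{5}$$

### 3.3 Random matrices

A *sign matrix* is a real symmetric $d\times d$ matrix with zero diagonal and all other entries $\pm1$. If $\rho_{kl}^\pm$ projects onto $(e_k\pm e_l)/\sqrt2$, then every sign matrix satisfies
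$$W=\sum_{k<l}W_{kl}(\rho^+_{kl}-\rho^-_{kl}). \tag{6}$$
All sign matrices therefore share the same $d(d-1)$ centres. For uniform $W$ and Hermitian $\sigma$, Hoeffding's inequality gives
$$\mathbb P\big(|\mathrm{Tr}\,\sigma W|>x\|\sigma\|_F\big)\le2e^{-x^2/4}. \tag{7}$$

We normalise a $D\times D$ matrix $G$ from the Gaussian unitary ensemble (GUE) by $\mathrm{Tr}\,\sigma G\sim\mathcal N(0,\|\sigma\|_F^2)$.

The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$. The norm of a self-adjoint matrix is at most twice the largest modulus of its quadratic form on such a net (Vershynin, 2018, Chapter 4). For independent uniform sign matrices, and for $x\ge1$, union bounds give
$$\mathbb P\big(\|W_1+\dots+W_n\|>8\sqrt{nd}\big)\le2(9e^{-4})^d, \tag{8}$$
$$\mathbb P\big(\|G\|>8x\sqrt D\big)\le2\cdot81^De^{-8Dx^2}\le e^{-2Dx^2}. \tag{9}$$

## 4 Representer PQCs without attenuation

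### 4.1 One register

The optimal constant for one register comes from the following inequality.

**Lemma 4.1. Mean absolute value of log-concave variables.** If a real random variable $X$ has a log-concave density, then $\mathbb E|X|\ge\ln2\,\sqrt{\mathrm{Var}X}$.

The proof is in Appendix A. It adapts the crossing argument of Melbourne et al. (2025), who obtain the constant $1/\sqrt2$ when $\mathbb EX=0$. Sums of independent log-concave variables are log-concave, so every Hermitian $\sigma$ satisfies
$$\mathbb E|g^*\sigma g|\ge\max\{|\mathrm{Tr}\,\sigma|,\ \ln2\,\|\sigma\|_F\}. \tag{10}$$

**Theorem 4.1. The optimal range for one register.**

**a)** Every representer formula $\mu$ is realised by a one-register circuit with range $\|\mu\|_{\mathcal H}/\ln2$.

**b)** No constant smaller than $1/\ln2$ works for all $D$, $N$ and $A$.

*Proof.* **a)** Consider the subspace $\{g^*\sigma g:\sigma\text{ Hermitian}\}$ of $L^1$. By (10), the functional $g^*\sigma g\mapsto\mathrm{Tr}\,\sigma H_j$ has norm at most $\|H_j\|_F/\ln2$. The Hahn–Banach theorem gives a function $f_j$, bounded by this number, with $\mathbb E[f_j(g)\,g^*\sigma g]=\mathrm{Tr}\,\sigma H_j$ for all $\sigma$.

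Perform the Gaussian measurement and output $(f_j(g))_j$. Taking $\sigma=\phi(s)\phi(s)^*$ shows that the mean is $\mu(s)$.

**b)** Take independent Haar-random centres, let $A=N$, and put $\mu_j=\kappa(\cdot,c_j)$. Then $\|\mu\|_{\mathcal H}=1$. A circuit realising $\mu$ with range $\alpha$ has $B_j=c_jc_j^*$. With $X_j=Dc_jc_j^*-(\ln2)I$,
$$D-\ln2=\mathrm{Tr}\,B_jX_j\le\alpha\sum_a|\mathrm{Tr}\,M_aX_j|.$$
Split the $M_a$ into rank-one terms, whose traces sum to $D$, and average over $j$:
$$1-\frac{\ln2}D\le\alpha\max_{\|v\|=1}\frac1N\sum_j\Big|D|v^*c_j|^2-\ln2\Big|.$$
The summands are uniformly Lipschitz in $v$. As $N\to\infty$, the maximum therefore converges almost surely to $\mathbb E\big|D|u_1|^2-\ln2\big|$ for Haar-random $u$.

As $D\to\infty$, the variable $D|u_1|^2$ converges in law to a standard exponential $\mathcal E$ and has second moment at most $2$. The expectation thus tends to $\mathbb E|\mathcal E-\ln2|=\ln2$. ∎

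### 4.2 Many registers

Truncating $Z_H/q$ would bound it but introduce bias. We instead replace it by a bounded function that has the same integral against every polynomial of degree at most $2q$.

**Theorem 4.2. Exact realisation with $q$ registers.** Every representer formula $\mu$ is realised by a $q$-register circuit with range
$$5\|\mu\|_{\rm op}+\frac{4\|\mu\|_{\mathcal H}}{\sqrt q}.$$
In particular, $N$ registers give range $9\|\mu\|_{\rm op}$.

*Proof.* Fix $H=H_j\ne0$, and put $b=\|H\|$ and $F=\|H\|_F$. Let $P\ne0$ be a real polynomial of degree at most $2q$ in the real and imaginary parts of $g$. Set $\nu=|P|/\|P\|_{L^1}$. Jensen's inequality and (5) give
$$\mathbb E\,\nu\ln\nu\le\ln\mathbb E\,\nu^2\le4q.$$

Apply the entropy inequality $\mathbb E\,\nu Y\le\mathbb E\,\nu\ln\nu+\ln\mathbb E\,e^Y$ to $Y=\theta|Z_H|$. By (4) and $4q+\ln2\le5q$,
$$\mathbb E\,\nu|Z_H|\le\frac{5q}\theta+\frac{\theta F^2}{2(1-\theta b)}.$$
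For $1/\theta=b+F/\sqrt{10q}$, the right side equals $5qb+\sqrt{10q}\,F$.

The functional $P\mapsto\mathbb E[PZ_H]/q$ therefore has norm at most $5b+4F/\sqrt q$ on this subspace of $L^1$. By Hahn–Banach, it is represented by a function $f_j$ with that bound. Since $p_\psi$ is a polynomial of degree $2q$,
$$\mathbb E[p_\psi f_j]=\mathbb E[p_\psi Z_H]/q=\psi^*H\psi .$$
The circuit performs the Gaussian measurement and outputs $(f_j(g))_j$. ∎

### 4.3 The number of action dimensions

When $A$ is small, it is better to measure the coordinates weakly, one after another. Sinha (2024) observed that such measurements disturb all registers by the same random unitary. We use a compactly supported pointer to bound the actions, and we cancel the disturbance exactly in advance.

**Theorem 4.3. Optimal dependence on the action dimension.**

**a)** Every $\mu$ with $\|\mu\|_{\rm op}\le1$ is realised by a $q$-register circuit with range $2+2\pi\sqrt A/q$.

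**b)** For each $A\ge2$, there is such a $\mu$ for amplitude encoding, with $D=A$ and $N\le A^2$, for which every realising $q$-register circuit has range at least $\sqrt A/(128q)$.

*Proof.* **a)** Put $w=2\pi\sqrt A/q$. Let $\chi(x)=w^{-1/2}\cos(\pi x/2w)$ on $[-w,w]$, and let $\chi=0$ elsewhere. For Hermitian $K$ with $\|K\|\le2$, consider the measurement with Kraus operators $\chi(xI-\bar K)$, $x\in\mathbb R$. Its outcome satisfies $|x|\le2+w$, and its mean is given by $\int x\,\chi(xI-\bar K)^2dx=\bar K$.

Let $p$ have density $|\hat\chi|^2$, where $\hat\chi$ is the unitary Fourier transform. Then $\mathbb Ep=0$, $\mathbb Ep^2=\int\chi'^2=\pi^2/(4w^2)$, and
$$\int\chi(x-y)\chi(x-y')\,dx=\mathbb E\,e^{ip(y-y')}.$$
In the Heisenberg picture, the measurement therefore acts by averaged conjugation with $e^{ip\bar K}=(e^{ipK/q})^{\otimes q}$. It sends $\bar H$ to $\overline{\mathcal N_K(H)}$, where $\mathcal N_K(H)=\mathbb E\,e^{ipK/q}He^{-ipK/q}$. Taylor's theorem gives
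$$\|\mathcal N_K(H)-H\|\le\frac{\mathbb Ep^2}{2q^2}\,\|[K,[K,H]]\|\le\frac{\|H\|}{2A}.$$
Hence $\mathcal N_K$ is invertible on Hermitian matrices, and its inverse has norm at most $(1-\frac1{2A})^{-1}$.

Define recursively $K_j=(\mathcal N_{K_1}\circ\dots\circ\mathcal N_{K_{j-1}})^{-1}(H_j)$. By induction, $\|K_j\|\le(1-\frac1{2A})^{-A}\le2$. Perform the measurements for $K_1,\dots,K_A$ in this order. The $j$th outcome then has mean $\phi(s)^*H_j\phi(s)$.

**b)** Let $d=A$. Since $2(A+2^A)(9e^{-4})^A<1$, (8) provides sign matrices $W_j$ such that $H_j=W_j/(8\sqrt d)$ satisfy
$$\|H_j\|\le1,\qquad \Big\|\sum_j\epsilon_jH_j\Big\|\le\sqrt A\quad\text{for all }\epsilon\in\{\pm1\}^A.$$
By (6), they need at most $A^2$ centres.

We use these matrices as an incompatibility witness, as in the one-copy theory. If a circuit realises them with range $\alpha$, then (2) gives
$$\sum_j\mathrm{tr}\,\bar H_j^2=\sum_a\mathrm{tr}\Big(M_a\sum_ja_j\bar H_j\Big)\le\alpha\sqrt A.$$
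On the other hand,
$$\mathrm{tr}\,\bar H_j^2=\frac{\mathrm{Tr}H_j^2}{qd}+\frac{q-1}q\,\mathbb E_u(u^*H_ju)^2\ge\frac{d-1}{64dq}\ge\frac1{128q}.$$
Summing over $j$ proves the claim. ∎

## 5 The cost of the Representer PQC condition

By (2), the Representer PQC condition is an operator identity. It can therefore be tested on trace-one matrices that are not positive, where the required mean lies far outside the action range. This yields a contradiction if the outcome "probabilities" of the test matrices have bounded total absolute value. We first show that, on average, they do.

### 5.1 Indefinite inputs that behave like states

Call a random Hermitian matrix $W$ *admissible* if $W$ and $-W$ have the same law and
$$\mathbb P\big(|\mathrm{Tr}\,\sigma W|>x\|\sigma\|_F\big)\le4e^{-x^2/4}$$
for all Hermitian $\sigma$ and all $x>0$. Set
$$\tau_q=\frac1{3\sqrt{\ln(4q)}}.$$

**Lemma 5.1. Comparison lemma.** Let $W_1,\dots,W_q$ be independent admissible $d\times d$ matrices. Let $\lambda,\tau$ be real with $|\lambda|\le1$ and $|\tau|\le\tau_q$. Then every positive operator $\Sigma$ on $(\mathbb C^d)^{\otimes q}$ satisfies
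$$\mathbb E\,\Big|\mathrm{Tr}\Big(\Sigma\bigotimes_{i=1}^q(\lambda I+\tau W_i)\Big)\Big|\le2\,\mathrm{Tr}\,\Sigma .$$

The bound does not depend on $d$, although in our applications each factor has negative eigenvalues of order $\tau\sqrt d$.

*Proof.* We first show that every Hermitian $\sigma$, positive or not, satisfies
$$\mathbb E\,|\mathrm{Tr}\,\sigma(\lambda I+\tau W_i)|\le\Big(1+\frac1{2q}\Big)\,\mathbb E|g^*\sigma g|. \tag{11}$$
Normalise $\|\sigma\|_F=1$, and put $\ell=\mathbb E|g^*\sigma g|$ and $\xi=\tau\,\mathrm{Tr}\,\sigma W_i$. By (10), $\ell\ge|\mathrm{Tr}\,\sigma|$ and $\ell\ge2/3$. Since $\xi$ is symmetric,
$$\mathbb E|\lambda\mathrm{Tr}\,\sigma+\xi|=\mathbb E\max\{|\lambda\mathrm{Tr}\,\sigma|,|\xi|\}\le\ell+\int_\ell^\infty4e^{-x^2/(4\tau_q^2)}dx\le\ell\Big(1+\frac{8\tau_q^2}{\ell^2}e^{-\ell^2/(4\tau_q^2)}\Big).$$
The last term in parentheses is at most $18\tau_q^2e^{-1/(9\tau_q^2)}=1/(2q\ln(4q))$. This proves (11).

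Now fix Hermitian matrices in all tensor positions except one. The trace against $\Sigma$ is a real linear functional of the remaining factor, so it equals the trace of that factor against some Hermitian $\sigma$. By (11) and independence, we can replace the factors one at a time by $g_ig_i^*$, with independent Gaussian vectors $g_i$. Each replacement costs a factor of at most $1+\frac1{2q}$.

After all replacements, the trace is nonnegative and has mean $\mathrm{Tr}\,\Sigma$. Finally, $(1+\frac1{2q})^q\le\sqrt e<2$. ∎

### 5.2 A policy that needs many registers

For $d\ge2$, let $\mathcal W_d$ be the set of sign matrices with norm at most $8\sqrt d$. By (8), it contains at least half of all sign matrices. By (7), a uniform element of $\mathcal W_d$ is admissible.

Use amplitude encoding on $\mathbb C^{qd}$, split into $q$ blocks of dimension $d$. The policy $\mu^{q,d}$ has one action coordinate for each tuple $\mathbf W=(W_1,\dots,W_q)\in\mathcal W_d^q$, with observable
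$$H_{\mathbf W}=\frac1{8\sqrt d}\,W_1\oplus\dots\oplus\frac1{8\sqrt d}\,W_q .$$
Then $\|\mu^{q,d}\|_{\rm op}\le1$. By (6), all coordinates share $qd(d-1)$ centres, and all weights are $\pm1/(8\sqrt d)$.

**Theorem 5.1. Lower bound for Representer PQCs.** If a Representer PQC with at most $q$ registers and range $\alpha$ has bias $1/32$ for $\mu^{q,d}$, then
$$d\le9(64\alpha+1)^2\ln(4q).$$

*Proof.* Add unused registers so that there are exactly $q$. The circuit is a Representer PQC, so its mean in coordinate $\mathbf W$ is $\psi^*H'_{\mathbf W}\psi$ for some Hermitian $H'_{\mathbf W}$. The bias assumption gives $\|H'_{\mathbf W}-H_{\mathbf W}\|\le1/32$, and (2) gives $B_{\mathbf W}=\overline{H'_{\mathbf W}}$.

Let $\iota_i$ embed $\mathbb C^d$ as block $i$. Define the isometry $J:(\mathbb C^d)^{\otimes q}\to\mathrm{Sym}^q$ by
$$J(x_1\otimes\dots\otimes x_q)=\frac1{\sqrt{q!}}\sum_\pi\iota_{\pi(1)}x_{\pi(1)}\otimes\dots\otimes\iota_{\pi(q)}x_{\pi(q)},$$
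where $\pi$ runs over permutations. Its image consists of the symmetric vectors with exactly one register in each block. Off-diagonal blocks of $H'_{\mathbf W}$ change this occupation pattern. Hence
$$J^*B_{\mathbf W}J=\frac1q\sum_ih_i^{(i)},$$
where $h_i$ is the $i$th diagonal block of $H'_{\mathbf W}$. It satisfies $\|h_i-W_i/(8\sqrt d)\|\le1/32$.

Put $\tau=\tau_q$ and take the test matrix
$$X_{\mathbf W}=\bigotimes_{i=1}^q\frac{I+\tau W_i}d .$$
Each factor has trace one. Its trace norm is at most $1+\tau\sqrt d$, because $\|W_i\|_1\le\sqrt d\,\|W_i\|_F\le d^{3/2}$. Using $\mathrm{Tr}\,W_i^2=d(d-1)$, we obtain for every $\mathbf W$
$$\mathrm{Tr}(J^*B_{\mathbf W}JX_{\mathbf W})=\frac1q\sum_i\frac{\mathrm{Tr}\,h_i(I+\tau W_i)}d\ge\frac{\tau(d-1)}{8\sqrt d}-\frac{1+\tau\sqrt d}{32}\ge\frac{\tau\sqrt d-1}{32}.$$

The left side is also at most $\alpha\sum_a|\mathrm{Tr}(J^*M_aJX_{\mathbf W})|$. The positive operators $J^*M_aJ$ do not depend on the coordinate $\mathbf W$, and they sum to the identity. Averaging over uniform $\mathbf W$ and applying Lemma 5.1 gives
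$$\frac{\tau\sqrt d-1}{32}\le\frac{2\alpha}{d^q}\sum_a\mathrm{Tr}(J^*M_aJ)=2\alpha .$$
Rearranging proves the theorem. ∎

### 5.3 An exponential separation

**Corollary 5.1. Nearly one register per representer is necessary.** Fix $\alpha\ge2$. For all large $N$, there is a policy $\mu$ for amplitude encoding with at most $N$ representers, $\|\mu\|_{\rm op}\le1$ and $A\le2^N$, such that the following hold.

**a)** Every Representer PQC with range $\alpha$ and bias $1/32$ for $\mu$ has $\Omega(N/\log^2N)$ registers.

**b)** For each $0<\delta\le1/e$, a circuit with range $2$ and $O(\log N\log(1/\delta))$ registers has bias $\delta$ for $\mu$. It measures each register separately.

The implied constants depend only on $\alpha$.

*Proof.* Take $d=\lceil10(64\alpha+1)^2\ln(4N)\rceil$, $q=\lfloor N/d^2\rfloor$ and $\mu=\mu^{q,d}$.

**a)** Theorem 5.1 excludes every such circuit with at most $q$ registers.

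**b)** On one register, measure the block label and then apply Theorem 4.1a within that block. The observables are block diagonal, so the output is unbiased. Its range is at most $\sqrt d/(8\ln2)\le\sqrt d/5$.

Average $r=\lceil d\ln(1/\delta)\rceil$ independent outputs, and clip each coordinate to $[-2,2]$. By Hoeffding's inequality, each one-sided deviation of the average by $x$ has probability at most $e^{-rx^2/d}$. The true mean lies in $[-1,1]$, so clipping changes it by at most
$$\int_1^\infty e^{-rx^2/d}dx\le e^{-r/d}\le\delta .\qquad∎$$

## 6 Policies with bias

We now drop the Representer PQC condition and ask how the cost grows as the bias decreases. Let $Q_\alpha(R,\delta)$ be the least number of registers that suffices for range $\alpha$ and bias $\delta$, for every fidelity kernel and every $\mu$ with $\|\mu\|_{\rm op}\le1$ and $\|\mu\|_{\mathcal H}\le R$. There is no restriction on $N$ or $A$.

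**Theorem 6.1. Register complexity in terms of RKHS norm and bias.** Fix $\alpha\ge9$. There are $c,C>0$ such that, for all $R\ge C$ and $0\le\delta\le c$,
$$c\min\Big\{R\sqrt{\ln(1/\delta)},\ \frac{R^2}{\ln R}\Big\}\le Q_\alpha(R,\delta)\le C\min\Big\{R\sqrt{\ln(1/\delta)},\ R^2\Big\}.$$
For $\delta=0$, each minimum is its second term.

A small bias on the inputs $\psi^{\otimes q}$ need not stay small on the test matrices of Section 5. We therefore use tensor powers $(I+\theta G)^{\otimes q}$. On $\mathrm{Sym}^q$ these are nonnegative combinations of valid inputs whenever $I+\theta G$ is positive. The next lemma extends Lemma 5.1 to them.

### 6.1 Decoupling on the symmetric subspace

Let $\xi$ be a standard real Gaussian, and put $z_q(\theta)=\mathbb E(1+\theta\xi)^q$. Then $z_0=z_1=1$, and Gaussian integration by parts gives $z_q=z_{q-1}+(q-1)\theta^2z_{q-2}$. For real $\theta$ with $q\theta^2\le1$, it follows that
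$$1\le z_{q-1}\le z_q\le2z_{q-1}. \tag{12}$$

**Lemma 6.1. Comparison for tensor powers.** Let $G$ be a GUE matrix, let $v\in\mathrm{Sym}^q$ be a unit vector, and put $L(\theta)=\mathbb E|v^*(I+\theta G)^{\otimes q}v|$.

**a)** If $q$ is even and $\theta$ is real with $|\theta|\sqrt q\le\tau_q$, then $L(\theta)\le4z_q(\theta)$.

**b)** For every complex $\theta$, $L(\theta)\le2e^{q^2|\theta|^2}$.

*Proof.* Write $G=q^{-1/2}\sum_iG_i$ with independent GUE matrices $G_i$, and let $\xi$ be independent of them. Set
$$Y_i=(1+\theta\xi)I+\theta\sqrt q\,G_i .$$
For a unit vector $\psi$,
$$\psi^*Y_i\psi=1+\theta\,\psi^*G\psi+\theta\zeta_i,\qquad \zeta_i=\xi+\psi^*(\sqrt q\,G_i-G)\psi .$$
The $\zeta_i$ are centred and jointly Gaussian with $G$. They are uncorrelated with $G$, and $\mathbb E\zeta_i\zeta_l=1+(q\delta_{il}-1)=q\delta_{il}$. They are therefore independent of each other and of $G$, which gives
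$$\mathbb E\Big[\prod_i\psi^*Y_i\psi\ \Big|\ G\Big]=(1+\theta\,\psi^*G\psi)^q .$$
By polarisation, $\mathbb E[\bigotimes_iY_i\mid G]$ and $(I+\theta G)^{\otimes q}$ have the same compression to $\mathrm{Sym}^q$. Thus
$$L(\theta)\le\mathbb E\,\Big|v^*\Big(\bigotimes_iY_i\Big)v\Big| .$$

**a)** Condition on $\xi$, and divide each $Y_i$ by $\max\{1,|1+\theta\xi|\}$. GUE matrices are admissible, so Lemma 5.1 gives
$$L(\theta)\le2\,\mathbb E\max\{1,|1+\theta\xi|\}^q\le2(1+z_q)\le4z_q .$$

**b)** Condition on $\xi$, and expand the product according to the set $T$ of positions containing $G_i$. Different terms are orthogonal in $L^2$. If $\rho_T$ is the reduced state of $v$ on $T$, then $\mathbb E|\mathrm{Tr}\,\rho_T\bigotimes_{i\in T}G_i|^2=\|\rho_T\|_F^2\le1$. The conditional $L^2$ norm is therefore at most
$$\big(|1+\theta\xi|^2+q|\theta|^2\big)^{q/2}\le e^{q|\theta||\xi|+q^2|\theta|^2/2}.$$
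The claim follows from $\mathbb E\,e^{x|\xi|}\le2e^{x^2/2}$. ∎

### 6.2 Proof of Theorem 6.1

**Upper bound.** By Theorem 4.2, $\lceil R^2\rceil$ registers always suffice. Let $q=\lceil R\sqrt{\ln(1/\delta)}\rceil\ge R$. We may assume $q\le R^2/2$.

Perform the Gaussian measurement and output $Z_{H_j}/q$, clipped to $[-4,4]$. Write $H=H_j$ and $\theta=q/R^2\le1/2$. Tilting the Gaussian law by $e^{\pm\theta Z_H}$ changes its covariance to $(I\mp\theta H)^{-1}$. By (4),
$$\mathbb E[p_\psi e^{\pm\theta Z_H}]=\mathbb E[e^{\pm\theta Z_H}]\,\big(\psi^*(I\mp\theta H)^{-1}\psi\big)^q\le e^{\theta^2R^2+2\theta q}.$$
Since $y_+\le e^{\theta qy}/(\theta q)$, the bias is at most
$$\max_\pm\mathbb E\big[p_\psi\,(\pm Z_H/q-4)_+\big]\le\frac{e^{\theta^2R^2-2\theta q}}{\theta q}\le e^{-q^2/R^2}\le\delta .$$

**Lower bound.** By monotonicity, it suffices to treat $\delta>0$. The argument extrapolates a polynomial beyond its physical domain, in the spirit of the small-error bounds of Buhrman et al. (1999).

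Use amplitude encoding with $D=\lfloor R^2\rfloor$. Let the $H_j$ form a finite $\delta$-net of the Hermitian unit ball in operator norm, so that $\|\mu\|_{\mathcal H}\le R$. Consider a circuit with range $\alpha$ and bias $\delta$. Adding a register if needed, assume $q$ is even. We may also assume
$$9(80\alpha)^2\,q\ln(4q)\le D, \tag{13}$$
since otherwise $q=\Omega(D/\ln D)$ and we are done.

Let $G$ be a GUE matrix and put $H=G/(8\sqrt D)$. If $\|H\|\le1$, let $B_G=B_j$ for the first $j$ with $\|H_j-H\|\le\delta$. Otherwise let $B_G=0$. Define the polynomials
$$\Phi(t)=\mathbb E\,\mathrm{tr}\big[B_G(I+tH)^{\otimes q}\big],\qquad \Phi_0(t)=\mathbb E\,\mathrm{tr}\big[\bar H(I+tH)^{\otimes q}\big],\qquad \Delta=\Phi_0-\Phi .$$
Write $\theta=t/(8\sqrt D)$ and $k=q^2/(64D)$, so that $q^2|\theta|^2=k|t|^2$. Splitting the $M_a$ into rank-one terms gives
$$|\Phi(t)|\le\alpha\sup_vL(\theta). \tag{14}$$

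To compute $\Phi_0$, write (3) in polar coordinates. We have $\mathbb E\|g\|^{2q}=q!\dim\mathrm{Sym}^q$ and $\mathbb E\|g\|^{2q+2}=(D+q)\,\mathbb E\|g\|^{2q}$. For every matrix $Y$, this gives
$$\mathrm{tr}[\bar H\,Y^{\otimes q}]=\frac1q\,\mathbb E_u\Big[\big((D+q)u^*Hu-\mathrm{Tr}H\big)(u^*Yu)^q\Big].$$
For fixed $u$, the variable $\xi=u^*Gu$ is standard Gaussian, and $\mathrm{Tr}\,G-\xi$ is centred and independent of it. Hence
$$\Phi_0(t)=\frac{D+q-1}{8q\sqrt D}\,\mathbb E[\xi(1+\theta\xi)^q]=\frac{D+q-1}{64D}\,t\,z_{q-1}(\theta). \tag{15}$$

We now bound $\Delta$ in three places.

*At one point outside the physical domain.* Let $t_0=640\alpha$. By (13), Lemma 6.1a applies at $t_0$. Equations (12), (14) and (15) give
$$\Delta(t_0)\ge\Big(\frac{t_0}{128}-4\alpha\Big)z_q\ge1. \tag{16}$$

*In the complex plane.* We have $q\le D$ and $|z_{q-1}(\theta)|\le\mathbb E\,e^{q|\theta||\xi|}\le2e^{k|t|^2}$. Together with Lemma 6.1b, (14) and (15), this gives
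$$|\Delta(t)|\le(2\alpha+|t|)\,e^{k|t|^2}. \tag{17}$$

*On $[-1,1]$.* Suppose first that $\|H\|\le1$, so that $Y=I+tH$ is positive. On $\mathrm{Sym}^q$, (3) gives
$$Y^{\otimes q}=\tfrac1{q!}\,\mathbb E\,(Y^{1/2}gg^*Y^{1/2})^{\otimes q}.$$
This is a nonnegative combination of valid inputs. Hence $|\mathrm{tr}[(\bar H-B_G)Y^{\otimes q}]|\le2\delta\,\mathrm{tr}\,Y^{\otimes q}$. By Lemma 6.1b, this event contributes at most $4\delta e^k$ to $|\Delta(t)|$.

If $\|H\|>1$, the integrand has modulus at most $(1+\|H\|)^{q+1}\le e^{D\|H\|^2}$. By (9), $\mathbb P(e^{D\|H\|^2}>y)\le y^{-2}$ for $y\ge e^D$. This event therefore contributes at most $2e^{-D}$. With $\eta=\max\{\delta,e^{-D}\}$, we obtain
$$|\Delta(t)|\le6\eta\,e^k\qquad(-1\le t\le1). \tag{18}$$

Finally, choose $r>1$ with $(r+r^{-1})/2=t_0$. This number depends only on $\alpha$. Apply Hadamard's three-circles theorem to $w\mapsto\Delta((w+w^{-1})/2)$ at radii $1$, $r$ and $r^2$. By (16)–(18),
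$$1\le6\eta\,(2\alpha+r^2)\,e^{k(1+r^4)}.$$
For $\delta$ small enough and $D$ large enough in terms of $\alpha$, this forces $k=\Omega(\ln(1/\eta))$. Hence $q=\Omega(\min\{\sqrt{D\ln(1/\delta)},D\})$, which completes the proof. ∎

## 7 Discussion

### 7.1 Scope of the model

The lower bounds allow arbitrary entangled measurements and ancillas. They cover every redesign of the GIP circuit that keeps its way of accessing the state. They do not cover circuits that also apply the inverse feature map of the input state, or that compute $\mu(s)$ from a classical description of $s$, as the Gaussian policies of Bossens et al. (2024) do.

The upper bounds count registers only. Theorems 4.1 and 4.2 obtain their output functions by duality, and we make no claim about gate complexity.

### 7.2 Remaining gaps

The hard policies in Sections 5 and 6 have exponentially many action dimensions. Some growth is unavoidable, since $\lceil\sqrt A\rceil$ registers always suffice at range $9$. Theorem 4.3b shows that this rate is already attained by policies of polynomial size. We have not determined the joint dependence on $N$ and $A$, or whether the logarithmic gaps in Table 1 can be closed.

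## 8 Conclusion

The attenuation in the GIP circuit can be removed, up to a constant, without adding feature registers. For circuits that access the state through copies, the number of registers then cannot be reduced by more than a factor of order $\log^2N$ in the worst case. Requiring the mean action to lie exactly in the RKHS causes this cost. Allowing a small bias saves a nearly quadratic factor over a whole RKHS ball, and an exponential factor for particular policies.

## Appendix A. Proof of Lemma 4.1

**Crossing principle.** Suppose that densities $f$ and $h$, with finite second moments, have equal mass and equal first moment on an open half-line $\Lambda$. Suppose also that $\{x\in\Lambda:f(x)>h(x)\}$ is an interval.

Unless $f=h$ almost everywhere on $\Lambda$, this interval has two endpoints $x_1<x_2$ inside $\Lambda$. Otherwise $f-h$, or its product with some $x-x_0$, would have constant sign and nonzero integral. Integrating $(x-x_1)(x-x_2)(f-h)\le0$ shows that, in either case,
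$$\int_\Lambda x^2f\le\int_\Lambda x^2h .$$

**Normalisation.** Subtracting the median of $X$ preserves its variance and does not increase $\mathbb E|X|$. After also reflecting and scaling, we may assume that the median is $0$ and that $\mathbb EX_-\le\mathbb EX_+=\frac12$. In particular, $\mathbb E|X|\le1$.

Let $f$ be the density of $X$, and let $h(x)=\frac12e^{-x}$. On $(0,\infty)$, the two functions have equal mass and first moment. The function $\ln(f/h)$ is concave, so $\{f>h\}$ is an interval. By the crossing principle, either this interval has a positive left endpoint, or $\ln(f/h)$ vanishes on $(0,\infty)$. In both cases, concavity gives $f\le h$ on $(-\infty,0)$.

It follows that $\mathbb P(X<-x)\ge1-e^x/2$ for $x\ge0$. Integrating over $[0,\ln2]$ gives $\mathbb EX_-\ge\ln2-\frac12$. Hence $\mathbb E|X|\in[\ln2,1]$.

**Comparison.** For independent standard exponentials $\mathcal E,\mathcal E'$ and $t\in[0,1]$, put
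$$Y_t=\mathcal E-t\mathcal E'-\ln\frac2{1+t}.$$
Its density $h_t$ equals $h$ to the right of $-\ln\frac2{1+t}$. To the left of this point it is log-linear, or zero if $t=0$. Thus $Y_t$ has median $0$ and $\mathbb E(Y_t)_+=\frac12$, and
$$\mathbb E|Y_t|=t+\ln\frac2{1+t}.$$
This expression increases from $\ln2$ to $1$, so we can choose $t$ with $\mathbb E|Y_t|=\mathbb E|X|$.

On each half-line, $f$ and $h_t$ now have equal mass and first moment. On each half-line, $\{f>h_t\}$ is also an interval. For the negative half-line, this holds because $f\le h$ confines the set to the region where $h_t$ is log-linear or zero. The crossing principle gives $\mathbb EX^2\le\mathbb EY_t^2$. The means agree, so $\mathrm{Var}X\le\mathrm{Var}Y_t=1+t^2$.

It remains to check that $t+\ln\frac2{1+t}\ge\ln2\,\sqrt{1+t^2}$. Equality holds at $t=0$, and the difference has derivative
$$\frac t{1+t}-\frac{t\ln2}{\sqrt{1+t^2}}\ge0,$$
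because $\sqrt{1+t^2}\ge(1+t)/\sqrt2$ and $\ln2<1/\sqrt2$. ∎

## References

Bluhm, A. and Nechita, I. (2018). Joint measurability of quantum effects and the matrix diamond. *Journal of Mathematical Physics*, 59:112202.

Bluhm, A. and Nechita, I. (2022). Maximal violation of steering inequalities and the matrix cube. *Quantum*, 6:656.

Bossens, D. M., Bharti, K., and Thompson, J. (2024). Quantum policy gradient in reproducing kernel Hilbert space. arXiv:2411.06650.

Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. In *FOCS 1999*.

Carmeli, C., Heinosaari, T., Reitzner, D., Schultz, J., and Toigo, A. (2016). Quantum incompatibility in collective measurements. *Mathematics*, 4(3):54.

Gil-Fuster, E., Shin, S., Jerbi, S., Eisert, J., and Kramer, M. J. (2026). Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214.

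Grier, D., Pashayan, H., and Schaeffer, L. (2024). Sample-optimal classical shadows for pure states. *Quantum*, 8:1373.

Hayashi, M. (1998). Asymptotic estimation theory for a finite-dimensional pure state model. *Journal of Physics A*, 31:4633.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lancien, C. and Winter, A. (2013). Distinguishing multi-partite states by local measurements. *Communications in Mathematical Physics*, 323:555–573.

Matthews, W., Wehner, S., and Winter, A. (2009). Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. *Communications in Mathematical Physics*, 291:813–843.

Melbourne, J., Roysdon, M., Tang, C., and Tkocz, T. (2025). From simplex slicing to sharp reverse Hölder inequalities. arXiv:2505.00944.

Sinha, P. (2024). Dimension independent and computationally efficient shadow tomography. arXiv:2411.01420.

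Svetlichnyy, P. (2026). Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
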